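# The optimal sketch size for Lipschitz singular value transformation in the sample and query model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dequantization framework of Chia, Gilyén, Li, Lin, Tang, and Wang applies a Lipschitz function to the singular values of a matrix by inspecting a few of its rows and columns. We determine, up to a constant factor, how many must be inspected in the worst case over inputs and functions. Let $f$ be $L$-Lipschitz with $f(0)=0$, and let $K=L\|A\|_F/\epsilon$ be larger than an absolute constant. To find a CUR approximation of $f^{(\mathrm{SV})}(A)$ with spectral error $\epsilon$ and success probability $9/10$, it is necessary and sufficient to inspect $\Theta(K^2\log^2K)$ rows and columns. The upper bound uses length-square sampling and has no dependence on rank, condition number, or higher smoothness. The lower bound holds for one explicit function, against adaptive algorithms that know the magnitude of every entry. We also find the optimal joint dependence on the spectral norm and the failure probability, and the optimal number of rows for Lipschitz functions of $A^\dagger A$.

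## 1 Introduction

**Motivation.** Following Tang's algorithm for recommendation systems [Tan19], Chia et al. [CGL+19] derived many dequantized machine learning algorithms from one primitive. Given sample and query access to $A$ and $A^\dagger$ and a Lipschitz function $f$, it approximates the singular value transform $f^{(\mathrm{SV})}(A)$ in spectral norm. The answer is written in terms of sampled rows and columns of $A$. Their number, the *sketch size*, governs the cost of both constructing and using the answer.

For a single matrix and $K=L\|A\|_F/\epsilon$, the proof of [CGL+19, Theorem 3.1] takes $\widetilde{\mathcal O}(K^{12})$ rows and columns and $\widetilde{\mathcal O}(K^{36})$ time. We ask how small the sketch can be. A natural guess is $K^2\log K$, which is the answer for approximating the eigenvalues of a symmetric matrix to error $\|A\|_F/K$ [MWW26]. We show that the exponent in this guess is right, and that a second logarithm is unavoidable.

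**Main results.** Normalize so that $\|A\|\le1$, $\|A\|_F^2\le k$, and $f$ is 1-Lipschitz with $f(0)=0$.

**Main theorem** (informal; see Theorem 3.1)**.** *For $k\ge1$, small $\epsilon$, and $\delta\le1/3$, finding a CUR approximation of $f^{(\mathrm{SV})}(A)$ with spectral error $\epsilon$ and failure probability $\delta$ requires inspecting*
$$\Theta\Big(\frac{k}{\epsilon^2}\Big(\log\frac k\delta+\log^2\frac1\epsilon\Big)\Big)$$
*rows and columns, in the worst case over $A$ and $f$.*

The algorithm samples rows $R$ and columns $C$, with intersection $W$. After shifting $f$ slightly so that it vanishes near zero, it returns $CW^+f^{(\mathrm{SV})}(W)W^+R$. We also obtain the following.

- Running time (Corollary 4.1): for constant $\delta$, this decomposition is found with $\mathcal O(K^4\log^4K)$ oracle calls and $\mathcal O(K^6\log^6K)$ arithmetic operations.
- Sums (Corollary 4.2): for $A=\sum_{\ell=1}^\tau A^{(\ell)}$, the same sketch size suffices with $\sum_\ell\|A^{(\ell)}\|_F$ in place of $\|A\|_F$.
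- Even transformation (Theorem 3.2): for $k\ge2$, the optimal number of rows for approximating $f(A^\dagger A)$ is given by the same formula, with $\log^2\min\{k,1/\epsilon\}$ in place of $\log^2(1/\epsilon)$.

The lower bounds count inspected rows or columns. They do not exclude a smaller decomposition found by reading the whole input, and we do not claim that the running time is optimal. Our output is a CUR decomposition; we do not convert it to the nearly isometric factors of [CGL+19].

**Techniques.** The usual analysis bounds $\Delta=R^\dagger R-A^\dagger A$ and then applies a worst-case perturbation inequality. For $f(A^\dagger A)$, the bounds of [RV07] and [AP11] combine to give about $k\epsilon^{-2}\log k\cdot\log^2(1/\epsilon)$ rows. We turn this product of logarithms into a sum. We smooth $f$, linearize, and apply concentration directly to the derivative in the direction $\Delta$. The derivative can enlarge spectral norms by $\log(1/\epsilon)$, but it enlarges Frobenius norms only by a constant. In the concentration inequality we use, $\log k$ multiplies only the Frobenius parameter.

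A perturbation example alone does not give a sampling lower bound, because an algorithm could spend all its samples testing one bad direction. We instead hide $\Omega(k)$ independent coin biases in the signs of the rows. We arrange the spectrum on a Cantor set and take the function that negates every other ternary digit. This function amplifies all the biases at once, by the number of available digits. Learning them to the correspondingly finer accuracy costs the square of that number.

**Prior work.** The later version of the framework [CGL+22] approximates $f(A^\dagger A)$ from $\widetilde{\mathcal O}(k\epsilon^{-2}\log(1/\delta))$ rows, with a column count that depends on the Lipschitz constant of $(f(x)-f(0))/x$. Theorem 3.2 replaces its row bound by the optimal one. The bounds of Jethwani, Le Gall, and Singh [JLS20] depend on the condition number. Bakshi and Tang [BT24] apply a bounded degree-$d$ polynomial to a vector using sketches of size $\widetilde{\mathcal O}(d^6k/\epsilon^2)$.

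For tasks such as sampling the solution of a linear system at constant accuracy, Mande and Shao [MS24] prove an $\widetilde\Omega(k)$ lower bound on oracle calls. Chakrabarti et al. [CHKO26] improve this to $\Omega(k^2/\log k)$. These bounds concern a different resource from ours. Like [CHKO26], we make sampling uninformative by hiding all information in signs. Sketch sizes for eigenvalue estimation are studied in [SW24, MWW26].

Several of our tools come from earlier work. The formula $CW^+R$ is the pseudoskeleton approximation [GTZ97]. The smoothing argument is due to Aleksandrov and Peller [AP10], and the symmetrization argument follows [RV07]. Regularized spectral approximation by length-square sampling is used in [SW24]. Lemma A.1 is an intrinsic freeness inequality in the sense of [BBvH23]. Fock space methods for such inequalities are developed in [BKN+26]; we include a proof of the form we need and claim no novelty for it. The matrix $H$ of Section 6.1 is built from the standard example showing that martingale transforms are unbounded on $L^\infty$.

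**Open questions.**

- What is the exact number of oracle calls needed for Lipschitz singular value transformation?
- Can the optimal sketch size be reached with $\mathrm{SQ}(A)$ alone, without $\mathrm{SQ}(A^\dagger)$?

**Organization.** Section 2 fixes notation and the model. Section 3 states the theorems and tools, and Section 4 gives their consequences for the framework. Sections 5 and 6 prove the upper and lower bounds. Appendix A proves the subsampling lemma.

## 2 Preliminaries

We write $x\lesssim y$ for $x=\mathcal O(y)$ with an absolute constant. Logarithms are natural unless a base is shown.

### 2.1 Linear algebra

We write $\|A\|$ for the spectral norm, $|A|=(A^\dagger A)^{1/2}$, and $[X,Y]=XY-YX$. Given a singular value decomposition $A=\sum_i\sigma_iu_iv_i^\dagger$, a function with $f(0)=0$, and $\eta>0$, set
$$f^{(\mathrm{SV})}(A)=\sum_if(\sigma_i)u_iv_i^\dagger,\qquad A_\eta^+=\sum_{\sigma_i>\eta}\sigma_i^{-1}v_iu_i^\dagger .$$

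For an entire function $h$ and a Hermitian $X$ with eigenvalues $x_i$, let $\mathrm Dh(X)$ be the derivative of the matrix function $h$ at $X$. In an eigenbasis of $X$, it multiplies entry $(i,j)$ by $(h(x_i)-h(x_j))/(x_i-x_j)$, read as $h'(x_i)$ when $x_i=x_j$.

We use two known inequalities for a real 1-Lipschitz $f$ and Hermitian $X,Y$:
$$\|f(X)-f(Y)\|_F\le\|X-Y\|_F,\qquad \|f(X)-f(Y)\|_\gamma\lesssim\gamma\|X-Y\|_\gamma\quad(2\le\gamma<\infty).\tag{1}$$
Here $\|\cdot\|_\gamma$ is the Schatten norm. The first follows by expanding in the two eigenbases. The second is the main result of [CMPS14], and is needed only for Theorem 3.2.

### 2.2 Sample and query access oracles

The oracle $\mathrm{SQ}(A)$ returns entries, row norms, and $\|A\|_F$. It also samples a row, or an entry of a given row, with probability proportional to squared magnitude. We prove lower bounds in a stronger model.

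**Definition 2.1** (Row algorithm)**.** A *row algorithm* is given all the numbers $|A(i,j)|$ for free. It may read entire rows, chosen adaptively, and use unlimited computation and randomness. It outputs an explicit matrix $M$. Its cost is the worst-case number of rows read, over admissible inputs of all dimensions.

A call to $\mathrm{SQ}(A)$ or $\mathrm{SQ}(A^\dagger)$ can be simulated by reading at most one row. If $C=AS$ consists of rescaled columns and $R$ of rows that have been read, then $CUR=AM$ for the explicit matrix $M=SUR$. The output of [CGL+19, Theorem 3.1] on a single matrix has this form too.

**Definition 2.2** (Row sketch)**.** Let $p$ be a distribution with $p_i\ge\|A(i,\cdot)\|^2/k$. Draw $i_1,\dots,i_r$ independently from $p$. The matrix $R$ with rows $A(i_t,\cdot)/\sqrt{rp_{i_t}}$ is a *$(k,r)$-sketch* of $A$. We write
$$b_t=\frac{A(i_t,\cdot)^\dagger}{\sqrt{p_{i_t}}},\quad X_t=\frac{b_tb_t^\dagger}r,\quad\rho=A^\dagger A,\quad\hat\rho=R^\dagger R=\sum_tX_t,\quad\Delta=\hat\rho-\rho .$$
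Thus $\|b_t\|^2\le k$ and $\mathbb E\Delta=0$.

## 3 Main results and technical tools

### 3.1 Main results

---
**Algorithm 1:** CUR decomposition of a singular value transform.

**input:** $A$ with $\|A\|_F^2\le k$; a function $f$; a threshold $\eta$; an integer $r$.

1. Draw a $(k,r)$-sketch $R$ of $A$.
2. Draw $j_1,\dots,j_r$ independently from a distribution with $q_j\ge(\|A(\cdot,j)\|^2+\|R(\cdot,j)\|^2)/(2k)$. Let $S$ have columns $e_{j_t}/\sqrt{rq_{j_t}}$, and set $C=AS$ and $W=RS$.
3. Compute the singular value decomposition $W=\sum_i\sigma_iu_iv_i^\dagger$.
4. Output the indices and weights describing $C$ and $R$, together with $U=\sum_{\sigma_i>\eta}\sigma_i^{-2}f(\sigma_i-\eta)\,v_iu_i^\dagger$.

---

Below, $\epsilon_0,c_1,c_2>0$ are suitable absolute constants, $0<\epsilon\le\epsilon_0$, and $0<\delta\le1/3$. Let $\mathcal A_k$ be the set of complex matrices, of any dimensions, with $\|A\|\le1$ and $\|A\|_F^2\le k$.

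**Theorem 3.1** (Singular value transformation)**.** *Let $k\ge1$ and*
$$r_{\rm SV}=\frac{k}{\epsilon^2}\Big(\log\frac k\delta+\log^2\frac1\epsilon\Big).$$

*(a) Let $A\in\mathcal A_k$, and let $f:[0,\infty)\to\mathbb C$ be 1-Lipschitz with $f(0)=0$. Algorithm 1 with $\eta=\epsilon/c_1$ and $r\ge c_2r_{\rm SV}$ achieves $\|CUR-f^{(\mathrm{SV})}(A)\|\le\epsilon$ with probability at least $1-\delta$.*

*(b) There is a real 1-Lipschitz $f_*$ with $f_*(0)=0$, independent of $k,\epsilon,\delta$, with the following property. Any row algorithm that achieves $\|AM-f_*^{(\mathrm{SV})}(A)\|\le\epsilon$ with probability at least $1-\delta$ on every $A\in\mathcal A_k$ has cost $\Omega(r_{\rm SV})$.*

By transposition, (b) also bounds the number of columns inspected in finding a CUR decomposition.

**Theorem 3.2** (Even transformation)**.** *Let $k\ge2$ and*
$$r_{\rm ev}=\frac{k}{\epsilon^2}\Big(\log\frac k\delta+\log^2\min\Big\{k,\frac1\epsilon\Big\}\Big).$$

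*(a) Let $A\in\mathcal A_k$, let $f:[0,\infty)\to\mathbb C$ be 1-Lipschitz, and let $R$ be a $(k,r)$-sketch with $r\ge c_2r_{\rm ev}$. Then $\|f(R^\dagger R)-f(A^\dagger A)\|\le\epsilon$ with probability at least $1-\delta$.*

*(b) There is a real 1-Lipschitz $\varphi$, independent of $k,\epsilon,\delta$, with the following property. Any row algorithm that achieves $\|M-\varphi(A^\dagger A)\|\le\epsilon$ with probability at least $1-\delta$ on every $A\in\mathcal A_k$ has cost $\Omega(r_{\rm ev})$.*

### 3.2 Technical tools

The first tool replaces a Lipschitz function by one that can be linearized.

**Lemma 3.3** (Smoothing, after [AP10])**.** *Let $F:\mathbb R\to[-3,3]$ be 1-Lipschitz and $0<\eta\le1/2$. There is an entire function $\tilde F$, real and $\mathcal O(1)$-Lipschitz on $\mathbb R$, and even if $F$ is even, with $\sup_{\mathbb R}|F-\tilde F|\lesssim\eta$. For Hermitian $X,Y$ of any size and real $s$, it satisfies*
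$$\Big\|\frac{d}{ds}\tilde F(X+sY)\Big\|\lesssim\log(1/\eta)\|Y\|,\qquad\Big\|\frac{d^2}{ds^2}\tilde F(X+sY)\Big\|\lesssim\frac{\|Y\|^2}\eta .\tag{2}$$

*Proof.* Bernstein's inequality states that an entire function $G$ of exponential type at most $\tau$, bounded on $\mathbb R$, satisfies $\|G^{(m)}\|_\infty\le\tau^m\|G\|_\infty$. Here the norms are taken on $\mathbb R$. The Taylor series of $G$ then gives
$$\|G(X+zY)\|\le\|G\|_\infty e^{\tau(\|X\|+|z|\|Y\|)}\qquad(z\in\mathbb C).$$
For unit vectors $u,w$, the function $z\mapsto u^\dagger G(X+zY)w$ therefore has type at most $\tau\|Y\|$. It is bounded by $\|G\|_\infty$ on $\mathbb R$. A second use of Bernstein's inequality bounds the $m$-th derivative of $G(X+sY)$ by $(\tau\|Y\|)^m\|G\|_\infty$.

Fix a real even Schwartz function $\psi$ of integral one with Fourier transform supported in $[-1,1]$. Let $F_j=F*(2^j\psi(2^j\cdot))$. Then $F_j$ has type at most $2^j$, is $\mathcal O(1)$-Lipschitz, and satisfies $\|F-F_j\|_\infty\lesssim2^{-j}$.

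Take $J=\lceil\log_2(1/\eta)\rceil$ and $\tilde F=F_J=\sum_{j=0}^JG_j$, where $G_0=F_0$ and $G_j=F_j-F_{j-1}$. Since $\|G_j\|_\infty\lesssim2^{-j}$, summing the derivative bounds gives (2). ∎

The second tool bounds linear functions of the sampling error. For $Q\succ0$, put $\mu=\|Q^{-1}\hat\rho Q^{-1}\|$. Since $X_t^2\preceq(k/r)X_t$, the block row
$$\mathbf B=(Q^{-1}X_1,\dots,Q^{-1}X_r)\quad\text{satisfies}\quad\|\mathbf B\|^2\le k\mu/r.\tag{3}$$

**Lemma 3.4** (Subsampling)**.** *Consider a $(k,r)$-sketch and a fixed $Q\succ0$ with $Q^2\succeq\rho$. Let $D=k\|Q^{-1}\|^2$, let $\ell\ge\max\{1,\log D\}$ be an integer, and suppose $r\ge D\ell$.*

*(a) With probability at least $1-e^{-2\ell}$, we have $\|Q^{-1}\Delta Q^{-1}\|\lesssim\sqrt{D\ell/r}$.*

*(b) Let $\mathcal L$ be a fixed complex-linear map that sends Hermitian matrices to Hermitian matrices. Suppose that*

- *(i) $\|\mathcal L(X)\|_F\lesssim\|Q^{-1}X\|_F$ for every $X$;*
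- *(ii) $\|(\mathcal L(X_1),\dots,\mathcal L(X_r))\|\lesssim\kappa\sqrt{k(1+\mu)/r}$ for every outcome of the sampling.*

*Then with probability at least $1-e^{-2\ell}$, we have $\|\mathcal L(\Delta)\|\lesssim\sqrt{k(\kappa^2+\ell)/r}$.*

The proof is in Appendix A.

## 4 Applying the results to the framework

As in [CGL+19], we charge $\mathcal O(r^3)$ operations for an $r\times r$ singular value decomposition and $\mathcal O(1)$ for evaluating $f$.

**Corollary 4.1.** *Let $f$ be $L$-Lipschitz with $f(0)=0$, and suppose $K=L\|A\|_F/\epsilon\ge1/\epsilon_0$. Given $\mathrm{SQ}(A)$ and $\mathrm{SQ}(A^\dagger)$, a CUR decomposition within $\epsilon$ of $f^{(\mathrm{SV})}(A)$ can be found with probability $9/10$ using $r=\mathcal O(K^2\log^2K)$ rows and columns, $\mathcal O(r^2)$ oracle calls, and $\mathcal O(r^3)$ operations. In the worst case, $\Omega(K^2\log^2K)$ rows must be inspected, and likewise for columns.*

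*Proof.* Rescale so that $\|A\|_F=L=1$, and apply Theorem 3.1 with $k=1$ and error $1/K$. Take $p$ and $q$ with equality in their defining inequalities.

All rows of $R$ then have equal norm. So a column of $R$ is sampled by choosing a uniform row and sampling one of its entries. Each $q_{j_t}$ is computed with $r$ entry queries and one norm query, and the same queries determine $W$. The lower bound is Theorem 3.1(b). ∎

**Corollary 4.2.** *Let $A=\sum_{\ell=1}^\tau A^{(\ell)}$, with sample and query access to the summands and their adjoints. The upper bounds of Corollary 4.1 hold with $\Phi=\sum_\ell\|A^{(\ell)}\|_F$ in place of $\|A\|_F$, when each oracle call is replaced by $\mathcal O(\tau)$ calls and operations.*

*Proof.* Omit zero summands and define the nonnegative matrix $\bar A$ by
$$\bar A(i,j)^2=\Phi\sum_\ell|A^{(\ell)}(i,j)|^2/\|A^{(\ell)}\|_F.$$
Then $\|\bar A\|_F=\Phi$, and $\bar A(i,j)\ge|A(i,j)|$ by Cauchy–Schwarz. Each call to $\mathrm{SQ}(\bar A)$ or $\mathrm{SQ}(\bar A^\dagger)$ costs $\mathcal O(\tau)$. The distributions $p,q$ computed from $\bar A$ satisfy the inequalities required for $A$, with $k=\Phi^2$. ∎

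## 5 Singular value transformation and matrix functions

### 5.1 Sampling rows

**Proposition 5.1.** *Let $\|A\|\le2$, $k\ge1$, and $0<\eta\le1/2$. Let $F:[0,\infty)\to\mathbb C$ be 1-Lipschitz. Let $R$ be a $(k,r)$-sketch, where $r$ is at least a sufficiently large constant times $k\eta^{-2}(\log(k/\delta)+\log^2(1/\eta))$. With probability at least $1-\delta$,*
$$\tfrac12(\rho+\eta^2I)\preceq\hat\rho+\eta^2I\preceq\tfrac32(\rho+\eta^2I)\tag{4}$$
*and $\|F(|R|)-F(|A|)\|\lesssim\eta$.*

*Proof.* Set $Q=(\rho+\eta^2I)^{1/2}$, with eigenvalues $\lambda_i\in[\eta,3]$. Set $\ell=\lceil\log(k/(\eta^2\delta))\rceil$, so that $e^{-2\ell}\le\delta/16$. Lemma 3.4(a) gives (4) outside an event of this probability.

Under (4) we have $\|R\|\le3$. We may therefore subtract $F(0)$, make $F$ constant beyond 3, and extend it evenly. We treat real and imaginary parts separately, so assume $F$ is real. Let $\tilde F$ be given by Lemma 3.3, and write $\tilde F(z)=h(z^2)$ with $h$ entire.

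For any rectangular $B$, the matrix $h(B^\dagger B)$ is a diagonal block of $\tilde F\left(\begin{smallmatrix}0&B\\B^\dagger&0\end{smallmatrix}\right)$. Hence (2) gives, for all $B,Y$ of equal shape,
$$\Big\|\frac d{ds}h(|B+sY|^2)\Big\|\lesssim\log(1/\eta)\|Y\|,\qquad\Big\|\frac{d^2}{ds^2}h(|B+sY|^2)\Big\|\lesssim\frac{\|Y\|^2}\eta.\tag{5}$$

*Two linear maps.* Define
$$\mathcal S(X)=\int_0^\infty e^{-uQ}Xe^{-uQ}\,du,\qquad\mathcal T=\mathrm Dh(Q^2).$$
We check that both satisfy the hypotheses of Lemma 3.4(b) with $\kappa=\log(1/\eta)$.

In the eigenbasis of $Q$, the map $\mathcal S$ multiplies entry $(i,j)$ by $1/(\lambda_i+\lambda_j)\le1/\lambda_i$. The multiplier of $\mathcal T$ is this number times a divided difference of $\tilde F$, which is $\mathcal O(1)$. This proves (i) for both maps.

For (ii), first observe that
$$(\mathcal S(X_1),\dots,\mathcal S(X_r))=\int_0^\infty Qe^{-uQ}\,\mathbf B\,(I_r\otimes e^{-uQ})\,du.$$
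Its norm is at most $\|\mathbf B\|\int_0^\infty\min\{3,1/u\}e^{-u\eta}du\lesssim\kappa\|\mathbf B\|$.

For $\mathcal T$, let $\mathbf Q=I_{r+1}\otimes Q$. Let $\mathbf Y$ have first block row $(0,\mathbf B)$ and vanish elsewhere. Then
$$\frac d{ds}h(|\mathbf Q+s\mathbf Y|^2)\Big|_{s=0}=\mathrm Dh(\mathbf Q^2)[\mathbf{QY}+\mathbf Y^\dagger\mathbf Q].$$
The map $\mathrm Dh(\mathbf Q^2)$ acts as $\mathcal T$ on each block, so this matrix has first block row $(0,\mathcal T(X_1),\dots,\mathcal T(X_r))$. By (5), its norm is $\lesssim\kappa\|\mathbf B\|$. Now (3) gives (ii) for both maps.

By Lemma 3.4(b) and a union bound, with probability at least $1-\delta$ we have (4) together with
$$\|Z\|\le\eta,\qquad\|\mathcal T(\Delta)\|\le\eta,\qquad\text{where }Z=\mathcal S(\Delta).$$

*The nonlinear terms.* The matrix $Z$ is Hermitian and $QZ+ZQ=\Delta$. Thus $(Q+Z)^2=\hat Q^2+Z^2$, where $\hat Q=(\hat\rho+\eta^2I)^{1/2}$. Taylor's formula and (5), with $B=Q$ and $Y=Z$, give
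$$\|h(\hat Q^2+Z^2)-h(Q^2)-\mathcal T(\Delta)\|\lesssim\eta.$$
Next take $B=\binom{\hat Q}{0}$ and $Y=\binom0Z$. The function $h(|B+sY|^2)=h(\hat Q^2+s^2Z^2)$ has derivative zero at $s=0$. So (5) gives
$$\|h(\hat Q^2+Z^2)-h(\hat Q^2)\|\lesssim\eta.$$
It follows that $\|\tilde F(\hat Q)-\tilde F(Q)\|\lesssim\eta$.

Finally, $|\tilde F(\sqrt{\sigma^2+\eta^2})-F(\sigma)|\lesssim\eta$ for all $\sigma\ge0$. Hence $\tilde F(Q)$ and $\tilde F(\hat Q)$ are within $\mathcal O(\eta)$ of $F(|A|)$ and $F(|R|)$, respectively. ∎

**Corollary 5.2.** *In the setting of Proposition 5.1, let $f$ be 1-Lipschitz and zero on $[0,\eta]$, and set $P=AR_\eta^+$. With probability at least $1-2\delta$, (4) holds and*
$$\|P\|\le\sqrt3,\qquad\|A-PR\|\le\sqrt3\eta,\qquad\|Pf^{(\mathrm{SV})}(R)-f^{(\mathrm{SV})}(A)\|\lesssim\eta.$$

*Proof.* Apply the proposition to $f$ and to the identity function. By (4), $\|Ax\|^2\le2\|Rx\|^2+\eta^2\|x\|^2$ for all $x$. Substituting $x=R_\eta^+y$ and $x=(I-R_\eta^+R)y$ gives the first two bounds.

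Let $g(\sigma)=f(\sigma)/\sigma$ with $g(0)=0$, so $|g|\le1$. Let $A=V|A|$ be the polar decomposition. Then $f^{(\mathrm{SV})}(A)=Vf(|A|)$, while
$$Pf^{(\mathrm{SV})}(R)=Ag(|R|)=Vf(|R|)+V(|A|-|R|)g(|R|).$$
The difference has norm at most $\|f(|R|)-f(|A|)\|+\||R|-|A|\|\lesssim\eta$. ∎

### 5.2 Proofs of Theorem 3.1(a) and Theorem 3.2(a)

*Proof of Theorem 3.1(a).* Replace $f(\sigma)$ by $f(\max\{\sigma-\eta,0\})$, which moves $f^{(\mathrm{SV})}(A)$ by at most $\eta$. For this new $f$, the algorithm's output is $U=W_\eta^+f^{(\mathrm{SV})}(W)W_\eta^+$. We use Section 5.1 with $\delta/5$ in place of $\delta$.

Fix $R$ satisfying Corollary 5.2, and write $A=PR+E$, so $\|E\|\le\sqrt3\eta$. By (4), $\|R\|\le2$. The matrix $W^\dagger$ is a $(2k,r)$-sketch of $R^\dagger$. Apply Corollary 5.2 to it with the complex conjugate of $f$, and take adjoints. Since $WU=f^{(\mathrm{SV})}(W)W_\eta^+$, we obtain
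$$\|W_\eta^+R\|\le\sqrt3,\qquad\|WUR-f^{(\mathrm{SV})}(R)\|\lesssim\eta.$$
As $\|W_\eta^+f^{(\mathrm{SV})}(W)\|\le1$, we also have $\|UR\|\le\sqrt3$.

The columns of $E$ satisfy
$$\|E(\cdot,j)\|^2\le2\|A(\cdot,j)\|^2+6\|R(\cdot,j)\|^2\le12kq_j.$$
So $(ES)^\dagger$ is a $(12k,r)$-sketch of $E^\dagger$, and (4) for this sketch gives $\|ES\|^2\le6\eta^2$.

All these events hold together with probability at least $1-\delta$. Since $C=PW+ES$,
$$CUR-f^{(\mathrm{SV})}(A)=ES\,UR+P\big(WUR-f^{(\mathrm{SV})}(R)\big)+\big(Pf^{(\mathrm{SV})}(R)-f^{(\mathrm{SV})}(A)\big).$$
Each term has norm $\mathcal O(\eta)$. Choose $c_1$, and then $c_2$, sufficiently large. ∎

*Proof of Theorem 3.2(a).* Let $\eta=\epsilon/c_1$, $Q=I$, and $\ell=\lceil\log(k/\delta)\rceil$, so that $e^{-2\ell}\le\delta/12$. Lemma 3.4(a) gives $\|\Delta\|\le\eta$ outside an event of this probability. As before, we may assume that $f$ is real, defined on $\mathbb R$, and bounded by 3. Let $\tilde f$ be its smoothing and $\mathcal L=\mathrm D\tilde f(\rho)$. Condition (i) holds because the divided differences of $\tilde f$ are $\mathcal O(1)$.

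For (ii), let $\mathbf E=\left(\begin{smallmatrix}0&\mathbf B\\\mathbf B^\dagger&0\end{smallmatrix}\right)$. The row $(\mathcal L(X_t))_t$ is a submatrix of $\mathrm D\tilde f(I_{r+1}\otimes\rho)[\mathbf E]$, whose norm we bound in two ways. By (2), it is $\lesssim\log(1/\eta)\|\mathbf E\|$. Differentiating the second inequality in (1), with $\gamma=2+\log k$, shows that it is also
$$\lesssim\gamma\|\mathbf E\|_\gamma\le\gamma\|\mathbf E\|^{1-2/\gamma}\|\mathbf E\|_F^{2/\gamma}\lesssim\log k\cdot\sqrt{k(1+\mu)/r}.$$
Here we used $\|\mathbf E\|^2\le k\mu/r$ and $\|\mathbf E\|_F^2\le2k^2/r$. Thus (ii) holds with $\kappa=\log\min\{k,1/\eta\}$.

By Lemma 3.4(b), with probability at least $1-\delta$ both $\|\Delta\|$ and $\|\mathcal L(\Delta)\|$ are at most $\eta$. Taylor's formula and (2) now give
$$\|f(\hat\rho)-f(\rho)\|\lesssim\eta+\|\mathcal L(\Delta)\|+\|\Delta\|^2/\eta\lesssim\eta.\qquad∎$$

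## 6 Lower bounds

### 6.1 The function and the hard inputs

For $x_1,x_2,\ldots\in\{0,1\}$, define
$$\varphi\Big(\sum_{s\ge1}x_s3^{-s}\Big)=\frac13\sum_{s\ge1}(-1)^sx_s3^{-s}.$$
Suppose two such points $a>b$ first differ at digit $s$. Then $a-b\in3^{-s}[\frac12,\frac32]$ and $(-1)^s(\varphi(a)-\varphi(b))\in3^{-s}[\frac16,\frac12]$. Therefore
$$\frac19\le(-1)^s\,\frac{\varphi(a)-\varphi(b)}{a-b}\le1.\tag{6}$$
Extend $\varphi$ linearly across the gaps and by constants outside $[0,1/2]$. It is 1-Lipschitz, and $|\varphi|\le1/6$.

Fix a depth $d\ge1$ and put $N=2^d$. Index the coordinates of $\mathbb R^N$ by bit strings $x=(x_2,\dots,x_{d+1})$, and set
$$a_x=\frac13+\sum_{s=2}^{d+1}x_s3^{-s}\in\Big[\frac13,\frac12\Big],\qquad\Lambda=\operatorname{diag}(a_x).$$
Let $T_s$ be the symmetric stochastic matrix that keeps the bits before $s$, flips bit $s$, and replaces the later bits by uniform ones. It is supported on pairs that first differ at $s$. Define
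$$H=\sum_{s=2}^{d+1}(-1)^sT_s,\qquad Y(x,y)=\frac{H(x,y)}{a_x-a_y},\qquad\Gamma=[\varphi(\Lambda),Y],$$
with $Y(x,x)=0$. Then $Y$ is real antisymmetric and $[\Lambda,Y]=H$.

**Lemma 6.1.** *We have $\|H\|\le2$, $\|Y\|\le3^{d+2}$, and $\|\Gamma\|\le d$. Every row sum of $\Gamma$ is at least $d/9$.*

*Proof.* The characters $x\mapsto(-1)^{\sum_{s\in I}x_s}$ diagonalize all the $T_s$. For nonempty $I$, the eigenvalue of $T_s$ is $0$ if $s<\max I$, is $-1$ if $s=\max I$, and is $1$ if $s>\max I$. For empty $I$ it is always 1. In every case the alternating sum has magnitude at most 2.

Entrywise, $|Y(x,y)|\le\sum_s2\cdot3^sT_s(x,y)$, which gives the bound on $\|Y\|$. By (6), the entries of $\Gamma$ lie between those of $\frac19\sum_sT_s$ and those of $\sum_sT_s$. This gives both claims about $\Gamma$. ∎

We now define one *block* of the input, with $2N$ columns. Take an integer $m_0$ and signs $z_{x,t}\in\{\pm1\}$ for $t\in[m_0]$. The block contains the rows
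$$\frac1{4\sqrt{m_0}}\big(e_x^T,\ z_{x,t}H(x,\cdot)\big),$$
which we call rows of *type* $x$. It also contains the $2N$ fixed rows of $(\Lambda-I/16)^{1/2}\oplus(\Lambda-H^2/16)^{1/2}$. These square roots exist because $\Lambda\succeq I/3$ and $\|H\|\le2$.

Let $\Theta$ be diagonal with entries $m_0^{-1}\sum_tz_{x,t}$. The Gram matrix of the columns of the block is
$$G(\Theta)=\bar\Lambda+E,\qquad\bar\Lambda=\Lambda\oplus\Lambda,\qquad E=\frac1{16}\begin{pmatrix}0&\Theta H\\H\Theta&0\end{pmatrix}.$$
We have $\|E\|\le\|\Theta\|/8$. So for all choices of signs, $G(\Theta)$ has spectrum in $[5/24,5/8]$ and trace at most $N$. The magnitudes of the entries of the block do not depend on the signs.

**Lemma 6.2** (Amplification)**.** *For real diagonal $\Theta$ with $\|\Theta\|\le1$, the upper right $N\times N$ corner of $\varphi(G(\Theta))$ is within $5^d\|\Theta\|^2$ of $\Theta\Gamma/16$.*

*Proof.* For real antisymmetric $V$ and any $X$,
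$$\|e^{-V}Xe^V-X-[X,V]\|\le\|V\|\,\|[X,V]\|.\tag{7}$$
Indeed, the derivative of $e^{-uV}Xe^{uV}$ is $e^{-uV}[X,V]e^{uV}$, which is within $2u\|V\|\|[X,V]\|$ of $[X,V]$. Integrating over $u\in[0,1]$ gives (7).

Take the antisymmetric matrix $V=\frac1{16}\left(\begin{smallmatrix}0&\Theta Y\\Y\Theta&0\end{smallmatrix}\right)$. Since $\Theta$ commutes with $\Lambda$,
$$[\bar\Lambda,V]=E,\qquad[\varphi(\bar\Lambda),V]=\frac1{16}\begin{pmatrix}0&\Theta\Gamma\\\Gamma\Theta&0\end{pmatrix}.$$
By (7), $G(\Theta)$ is within $\|V\|\|E\|$ of $e^{-V}\bar\Lambda e^V$. By the Frobenius bound in (1), $\varphi(G(\Theta))$ is then within $\sqrt{2N}\|V\|\|E\|$ of $e^{-V}\varphi(\bar\Lambda)e^V$. Applying (7) to $\varphi(\bar\Lambda)$ gives
$$\big\|\varphi(G(\Theta))-\varphi(\bar\Lambda)-[\varphi(\bar\Lambda),V]\big\|\le\frac{3^{d+2}}{256}\big(2\sqrt{2N}+d\big)\|\Theta\|^2\le5^d\|\Theta\|^2.$$
The last step uses $d\le\sqrt{2N}$ and $3\sqrt2<5$. Since $\varphi(\bar\Lambda)$ is diagonal, the claim follows. ∎

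### 6.2 Recovering the hidden biases

**Proposition 6.3.** *Let $d\ge1$ be an integer with $2^d\le k$ and $5^d\epsilon\le10^{-8}$, and let $\delta\le1/3$. Suppose a row algorithm approximates $\varphi(A^\dagger A)$ within $\epsilon$, with probability at least $1-\delta$, whenever $\|A\|_F^2\le k$ and $A^\dagger A$ has spectrum in $[5/24,5/8]$. Then its cost $r$ satisfies*
$$r\gtrsim\frac k{\epsilon^2}\Big(d^2+\log\frac k\delta\Big).$$

*Proof.* Let $A$ be the direct sum of $\lfloor k/N\rfloor$ blocks. It satisfies the promise for all signs, and has $\nu=N\lfloor k/N\rfloor\ge\max\{2,k/2\}$ row types.

Put $\theta=3000\epsilon/d$, so that $\theta\le1/2$ and $5^d\theta^2\le\epsilon/2$. Given $\zeta\in\{\pm1\}^\nu$, draw all signs independently, with mean $\theta\zeta_j$ for rows of type $j$.

*Decoding.* As $m_0\to\infty$, the empirical means converge in probability to these biases. Choose $m_0$ so large that, for every $\zeta$, replacing the means by the biases changes $\varphi(A^\dagger A)$ by at most $\epsilon/2$ with probability at least $1-\delta/100$.

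Set $\delta'=1.01\delta\le0.34$. By Lemma 6.2, with probability at least $1-\delta'$, the upper right corner of every diagonal block of the output is within $2\epsilon$ of $\theta\operatorname{diag}(\zeta)\Gamma/16$. Here $\zeta$ is restricted to that block.

Multiply each corner by the unit vector $N^{-1/2}(1,\dots,1)^T$, and let $\hat\zeta$ record the signs of the results. For the ideal corner, coordinate $x$ has sign $\zeta_x$ and, by Lemma 6.1, magnitude at least
$$\frac{\theta d}{144\sqrt N}\ge\frac{20\epsilon}{\sqrt N}.$$
The Euclidean error is at most $2\epsilon$. So at most $N/100$ signs are wrong in each block.

*Information.* Let $\mathbb P_\zeta$ be the law of the algorithm's randomness and observations. Let $\zeta^j$ be $\zeta$ with coordinate $j$ flipped, and let $n_j$ count the distinct rows of type $j$ that are read. Each such row reveals one independent sign. The chain rule for relative entropy gives
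$$\mathrm{KL}(\mathbb P_\zeta\|\mathbb P_{\zeta^j})=\mathbb E_\zeta[n_j]\;\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2\,\mathbb E_\zeta[n_j].$$
Let $\mathcal K$ be the average of this divergence over uniform $\zeta$ and $j$. Since $\sum_jn_j\le r$,
$$\mathcal K\le3\theta^2r/\nu.\tag{8}$$

*The term $d^2$.* We use Assouad's argument. The expected fraction of wrong signs is at most $\delta'+0.01\le0.35$. Pair each $\zeta$ with $\zeta^j$. The average error on coordinate $j$ within a pair is at least half of one minus the total variation distance between the two laws. By Pinsker's and Jensen's inequalities, the expected fraction is therefore at least $(1-\sqrt{\mathcal K/2})/2$. So $\mathcal K\ge0.18$, and (8) gives $r\gtrsim kd^2/\epsilon^2$.

*The term $\log(k/\delta)$.* Repeat the construction with depth 1, which also satisfies the hypotheses. Now $N=2$, so successful decoding gives $\hat\zeta=\zeta$ exactly. Let $\pi_{\zeta,j}=\mathbb P_\zeta(\hat\zeta=\zeta^j)$. Then $\sum_j\pi_{\zeta,j}\le\delta'$, whereas $\mathbb P_{\zeta^j}(\hat\zeta=\zeta^j)\ge0.66$. Data processing gives
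$$\mathrm{KL}(\mathbb P_{\zeta^j}\|\mathbb P_\zeta)\ge0.66\log(1/\pi_{\zeta,j})-\log2.$$
Averaging and using convexity, we get $\mathcal K\ge0.66\log(\nu/\delta')-\log2$. Since $\nu/\delta'\ge2/0.34$, this is at least $0.26\log(\nu/\delta')$. Now (8) gives $r\gtrsim k\epsilon^{-2}\log(k/\delta)$.

The larger of the two lower bounds is at least half their sum. ∎

### 6.3 Proofs of Theorem 3.1(b) and Theorem 3.2(b)

*Proof of Theorem 3.2(b).* Apply Proposition 6.3 with $d=\lfloor\min\{\log_2k,\frac12\log_5(1/\epsilon)\}\rfloor$. Its hypotheses hold when $\epsilon_0$ is small enough. ∎

*Proof of Theorem 3.1(b).* Set $f_*(\sigma)=\frac12\sigma\varphi(\sigma^2)$ on $[0.4,0.9]$, and interpolate linearly to $f_*(1/3)=f_*(1)=0$. Extend to $(0,1]$ by $f_*(\sigma/3)=f_*(\sigma)/3$, and set $f_*=0$ at zero and beyond 1. Since $\varphi$ is 1-Lipschitz and $|\varphi|\le1/6$, the function $f_*$ is 1-Lipschitz.

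Choose a power of $1/3$, say $a$, with $\sqrt\epsilon\le a<3\sqrt\epsilon\le1$. Put $k'=k/a^2$ and $\epsilon'=5\epsilon/a$. Let $A$ satisfy the promise of Proposition 6.3 with parameter $k'$. Then $aA\in\mathcal A_k$, and $A$ has full column rank with singular values in $[0.4,0.9]$. Hence
$$f_*^{(\mathrm{SV})}(aA)=\tfrac a2A\,\varphi(A^\dagger A).$$
If the algorithm succeeds on $aA$, its output satisfies $\|2M-\varphi(A^\dagger A)\|\le2\epsilon/(0.4a)=\epsilon'$.

We have $k'\ge\max\{k,1/(9\epsilon)\}$ and $\epsilon'\le5\sqrt\epsilon$. So for small $\epsilon_0$, Proposition 6.3 applies to $(k',\epsilon')$ with $d=\lfloor\frac14\log_5(1/\epsilon)\rfloor$. Since $k'/\epsilon'^2=k/(25\epsilon^2)$, the cost is $\Omega(r_{\rm SV})$. ∎

## A Proof of the subsampling lemma

**Lemma A.1.** *Let $B_1,\dots,B_r$ be Hermitian and let $\ell\ge1$ be an integer. Suppose that*
$$\Big\|\sum_tB_t^2\Big\|\le w^2,\qquad\Big\|\sum_tc_tB_t\Big\|_F\le v\|c\|\ \text{ for all }c\in\mathbb C^r,\qquad\sum_t\|B_t\|_F^2\le e^{2\ell}v^2.$$
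*For independent real standard Gaussians $g_t$, the matrix $X=\sum_tg_tB_t$ satisfies*
$$(\mathbb E\|X\|^{2\ell})^{1/(2\ell)}\le2e\sqrt{w^2+\ell v^2}.$$

*Proof.* For any vectors $\xi_1,\dots,\xi_r$, put $T(a,b,c)=\sum_tB_t(b,a)\overline{\xi_t(c)}$. Expanding in coordinates and using Cauchy–Schwarz gives
$$\Big|\sum_{s,t}\langle B_s\xi_t,B_t\xi_s\rangle\Big|=\Big|\sum_{a,b,c}\overline{T(a,b,c)}\,T(c,b,a)\Big|\le\sum_c\Big\|\sum_t\overline{\xi_t(c)}B_t\Big\|_F^2\le v^2\sum_t\|\xi_t\|^2.\tag{9}$$

Consider vector-valued polynomials in $g$ with the Gaussian $L^2$ inner product. The adjoint of $\partial_t=\partial/\partial g_t$ is $\partial_t^*=g_t-\partial_t$, and $\partial_s\partial_t^*=\partial_t^*\partial_s+\mathbf 1_{s=t}$. Multiplication by $X$ equals $\mathcal C+\mathcal C^*$, where $\mathcal C=\sum_tB_t\partial_t^*$.

If $u$ has degree at most $\ell$, its Hermite expansion gives $\sum_t\mathbb E\|\partial_tu\|^2\le\ell\,\mathbb E\|u\|^2$. By the commutation relation and (9),
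$$\mathbb E\|\mathcal Cu\|^2=\sum_t\mathbb E\|B_tu\|^2+\sum_{s,t}\mathbb E\langle B_s\partial_tu,B_t\partial_su\rangle\le(w^2+\ell v^2)\,\mathbb E\|u\|^2.$$
The operator $\mathcal C^*$ lowers degree, so by duality it obeys the same bound. Multiplication by $X$ thus has norm at most $\beta=2\sqrt{w^2+\ell v^2}$ on these polynomials.

Apply this $\ell-1$ times to each column of $X$. Since $\mathbb E\|X\|_F^2\le e^{2\ell}v^2$ and $v\le\beta$,
$$\mathbb E\|X\|^{2\ell}\le\mathbb E\|X^\ell\|_F^2\le\beta^{2\ell-2}\,\mathbb E\|X\|_F^2\le(e\beta)^{2\ell}.\qquad∎$$

*Proof of Lemma 3.4.* Write $\|X\|_{(\ell)}=(\mathbb E\|X\|^{2\ell})^{1/(2\ell)}$. For independent bounded random matrices $B_t$, standard symmetrization gives
$$\Big\|\sum_t(B_t-\mathbb EB_t)\Big\|_{(\ell)}\le\sqrt{2\pi}\,\Big\|\sum_tg_tB_t\Big\|_{(\ell)}.\tag{10}$$
Let $u_t=Q^{-1}b_t$. Then $\|u_t\|^2\le D$, and the matrix with columns $u_t$ has norm $\sqrt{r\mu}$. So for any vectors $y_t$,
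$$\Big\|\frac1r\sum_tc_tu_ty_t^\dagger\Big\|_F\le\sqrt{\mu/r}\;\|c\|\max_t\|y_t\|.\tag{11}$$

(a) Take $B_t=u_tu_t^\dagger/r$ and condition on the sample. We have $\|\sum_tB_t^2\|\le D\mu/r$ and $\sum_t\|B_t\|_F^2\le D^2/r$. Together with (11) and $D\le e^{2\ell}$, this shows that Lemma A.1 applies with $w^2=v^2=D(1+\mu)/r$.

Put $y=\|Q^{-1}\Delta Q^{-1}\|_{(\ell)}$, which is finite. Since $Q^2\succeq\rho$, we have $\mu\le1+\|Q^{-1}\Delta Q^{-1}\|$, and so $\|\sqrt{1+\mu}\|_{(\ell)}\le\sqrt{2+y}$. Hence (10) gives
$$y\lesssim\sqrt{D\ell/r}\,\sqrt{2+y}.$$
As $r\ge D\ell$, we conclude first that $y\lesssim1$, and then that
$$y\lesssim\sqrt{D\ell/r},\qquad\|\sqrt{1+\mu}\|_{(\ell)}\lesssim1.\tag{12}$$

(b) Take $B_t=\mathcal L(X_t)$ and condition on the sample. Note that $Q^{-1}X_t=u_tb_t^\dagger/r$. Conditions (i) and (ii), together with (11), give
$$\Big\|\sum_tc_tB_t\Big\|_F\lesssim\sqrt{\frac{k\mu}r}\|c\|,\qquad\sum_t\|B_t\|_F^2\lesssim\frac{Dk}r,\qquad\Big\|\sum_tB_t^2\Big\|\lesssim\frac{\kappa^2k(1+\mu)}r.$$
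Lemma A.1 therefore applies with $v^2$ a constant multiple of $k(1+\mu)/r$ and $w=\kappa v$. By (10) and (12),
$$\|\mathcal L(\Delta)\|_{(\ell)}\lesssim\sqrt{k(\kappa^2+\ell)/r}.$$

Both tail bounds follow from Markov's inequality, which gives $\Pr[\|X\|>e\|X\|_{(\ell)}]\le e^{-2\ell}$. ∎
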